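# The exact constant in the tail of the supremum of a class of partial sums of small i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions of Vapnik–Červonenkis dimension $d$, whose expectations are at most a small number $\rho$. We show that the largest possible probability of the event $\sup_{f\in\mathcal F}\sum_{j=1}^n f(\xi_j)\ge u$ is asymptotically $\binom nu\binom ud\rho^{u-d}$, uniformly in $2d\le u\le n$ as $n^4\rho\to0$. This comes from a structure theorem. Outside a negligible event, random points lie in a common small set of a Vapnik–Červonenkis class only if $d$ of them force all the others into that set. We also obtain the optimal constant, at small densities, in Matoušek's fractional Helly theorem.*

## 1. Introduction.

Let $\xi_1,\dots,\xi_n$ be independent random variables with distribution $\mu$ on a space $(X,\mathcal X)$, and put $S_n(f)=\sum_{j=1}^nf(\xi_j)$. Major [11] considered an $L_1$-dense class $\mathcal F$ with parameter $D$ and exponent $L$, whose members satisfy $|f|\le1$ and $\int|f|\,d\mu\le\rho\le n^{-200}$. He proved that
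$$P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge u\Big)\le D\rho^{u/50}\qquad\text{for }u>41L.$$
His guiding example is the class of all subsets with at most $L$ points of a large finite set.

Is this example the worst one? If not, which class is, and how large is its tail exactly? Since we want an asymptotic formula, we measure the size of a class by its dimension rather than by the pair $(D,L)$.

**Definition of the dimension of a class.** *A class $\mathcal D$ of sets shatters a finite set $W$ if every subset of $W$ has the form $A\cap W$ with $A\in\mathcal D$. The (Vapnik–Červonenkis) dimension of $\mathcal D$ is the largest size of a shattered set. The dimension of a class $\mathcal F$ of functions $X\to[0,1]$ is that of the class of subgraphs $\{(x,t)\in X\times(0,1]:t\le f(x)\}$, $f\in\mathcal F$.*

For indicator functions the two notions agree. A class of dimension $d$ is $L_1$-dense with exponent $d$, see [6].

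Let $V(n,u,d,\rho)$ be the supremum of $P(\sup_{f\in\mathcal F}S_n(f)\ge u)$ over all probability spaces $(X,\mathcal X,\mu)$ and all countable classes $\mathcal F$ of measurable functions $X\to[0,1]$ that have dimension at most $d$ and satisfy $\int f\,d\mu\le\rho$ for all $f\in\mathcal F$.

**Theorem 1.** *Let $1\le d<u\le n$ be integers and $0<\rho\le n^{-4}$. Put $\delta=0$ if $u\ge2d$, and $\delta=n^u\rho^{(u-d)/2}$ otherwise. Then*
$$1-10n^2\sqrt\rho-\delta\;\le\;\frac{V(n,u,d,\rho)}{\binom nu\binom ud\rho^{u-d}}\;\le\;1+80n^{7/2}\rho. \tag{1.1}$$
*The lower bound already holds for finite classes of indicator functions.*

In the range $\rho\le n^{-200}$, $u>41d$ of Major's theorem, this determines the worst tail with relative error $O(n^{-98})$. For fixed $n$ and $\rho\to0$ it gives the asymptotics at every level $d<u\le n$.

As in [11], the essential case is the one where all sample points fall into the same set. For a countable class $\mathcal D$ of measurable sets put
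$$B_p=B_p(\mathcal D)=\bigcup_{A\in\mathcal D}A^p\subset X^p,$$
and let $\mu_p$ be the $p$-fold product of $\mu$. Let $M(p,d,\rho)$ be the supremum of $\mu_p(B_p(\mathcal D))$ over all spaces and all countable classes $\mathcal D$ of dimension at most $d$ whose members have measure at most $\rho$.

**Theorem 1A.** *If $1\le d<p$ and $0<\rho\le\frac1{10d}$, then*
$$(1-\rho)^d\le\frac{M(p,d,\rho)}{\binom pd\rho^{p-d}}\le1+80d^2(p-d)^{3/2}\rho. \tag{1.2}$$
*If $d^5\rho\le10^{-6}$, then the right-hand side can also be replaced by $1+80(d^5\rho)^{2/11}$, which does not depend on $p$.*

Let us compare two examples. For the subsets with at most $d$ points of an $N$-point set with the uniform distribution we have $\rho=d/N$. As $N\to\infty$,
$$\mu_p(B_p)\sim S(p,d)\,(\rho/d)^{p-d},$$
where $S(p,d)$ is a Stirling number of the second kind. The coefficient of $\rho^{p-d}$ equals $\frac{d+1}2$ for $p=d+1$, and it stays bounded as $p\to\infty$. So Major's example has the right exponent, but it is not extremal.

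In the second example $X$ consists of a point $*$ of mass $\sigma<\rho$ and of $N$ further points of equal mass. The class consists of the sets $\{*\}\cup T$, where $T$ contains at most $d$ of the further points. Its dimension is at most $d$, and its members have measure at most $\rho$ if $N$ is large. Moreover,
$$\mu_p(B_p)\ge\binom pd\sigma^{p-d}(1-\sigma)^d.$$
Letting $\sigma\uparrow\rho$ proves the lower bound in (1.2). This class is far from extremal in Theorem 1 when $n$ is much larger than $u$. There we shall let the heavy part of a set depend on $T$ through a polynomial over a finite field.

In the second example, $d$ points of the sample decide where the others must lie. The next theorem says that essentially nothing else can happen.

**Definition of regular and exceptional sequences.** *A finite sequence $y$ of points of $X$ is covered if some member of $\mathcal D$ contains all its terms. In this case $K(y)$ denotes the intersection of all such members, and we say that $y$ forces the points of $K(y)$. A sequence $x\in B_p$, $p>d$, is regular if some subsequence $x_I=(x_i)_{i\in I}$ with $|I|=d$ forces every term of $x$. Otherwise it is exceptional. The set of exceptional sequences is denoted by $E_p$.*

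These sets are measurable, because $\mathcal D$ is countable. Since $\mu(K(y))\le\rho$, Fubini's theorem gives
$$\mu_p(B_p\setminus E_p)\le\binom pd\rho^{p-d}. \tag{1.3}$$

**Theorem 1B.** *Let $\mathcal D$ be a countable class of dimension at most $d$, $d\ge1$, whose members have measure at most $\rho<1$. Then*
$$\mu_{d+1}(E_{d+1})\le4d(d+1)\rho^2(1-\rho)^{-2d}. \tag{1.4}$$
*If $\rho\le\frac1{10d}$, then for all $p>d$*
$$\mu_p(E_p)\le80d^2(p-d)^{3/2}\binom pd\rho^{p-d+1}. \tag{1.5}$$

The exponent $p-d$ in Theorem 1A is not the new point. It can be obtained by counting the traces of the class on an auxiliary sample, as in Clarkson and Shor [2] or Matoušek [12]. The closest earlier result that I know is Matoušek's fractional Helly theorem [12]. In the quantitative form recorded in [1, Fact 2.6], it bounds $M(d+1,d,\rho)$ by about $8(d+1)\rho$, whereas the truth is $(1+O(d\rho))(d+1)\rho$. General deviation inequalities for Vapnik–Červonenkis classes, such as [9], [13] and [15], do not identify the leading constant either.

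The expression $\binom pd\rho^{p-d}$ is what the counting argument of Littlestone and Warmuth [10] gives when $d$ points of each covered sequence determine a member of the class containing the whole sequence. This is possible for classes closed under intersection [7], and for them $E_p$ is empty. For general classes it is open whether compression to $O(d)$ points is possible, even in a weaker sense (see [4] and [1]). Chernikov [1] recently obtained schemes of size $2^{O(d)}$ that reconstruct a member of the class. Theorem 1B shows that, for small sets, every class behaves like an intersection-closed one outside a negligible event.

Theorems 1A and 1B are proved in Section 2, and Theorem 1 in Section 3. Section 4 contains two combinatorial consequences, and an example showing that the power of $\rho$ in Theorem 1B is optimal.

## 2. The proof of Theorems 1A and 1B.

We begin with a known fact from linear algebra, which goes back to the method of Frankl and Pach [5]; compare [16, Proposition 2.1]. For a family $\mathcal H$ of subsets of $[m]=\{1,\dots,m\}$ and a set $U\subset[m]$, define a function $\chi_U$ on $\mathcal H$ by $\chi_U(H)=1$ if $U\subset H$, and $\chi_U(H)=0$ otherwise.

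**Lemma 2.1.** *Let $\mathcal H$ have dimension at most $d$.*

*(a) The functions $\chi_H$, $H\in\mathcal H$, are linearly independent.*

*(b) Every $\chi_T$ is a linear combination of the functions $\chi_U$ with $U\subset T$ and $|U|\le d$.*

*In particular, $|\mathcal H|\le\sum_{j\le d}\binom mj$.*

*Proof of Lemma 2.1.* In a nontrivial linear relation, take a minimal set $H$ with a nonzero coefficient. Evaluating the relation at $H$ gives a contradiction, which proves (a).

If $|T|>d$, then some $W\subset T$ is not of the form $H\cap T$ with $H\in\mathcal H$. The function $\sum_{W\subset U\subset T}(-1)^{|U\setminus W|}\chi_U$ is the indicator of the condition $H\cap T=W$, so it vanishes on $\mathcal H$. This expresses $\chi_T$ through proper subsets of $T$, and (b) follows by induction. Lemma 2.1 is proved.

For the rest of this section let $\mathcal D$ be a nonempty class as in Theorem 1B. Enumerate it, and for a covered sequence $y$ let $A(y)$ be the first member containing $y$. Note that $K(y)\subset K(y')$ if $y$ is a subsequence of a covered sequence $y'$.

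Take independent variables $\xi_1,\dots,\xi_m$ with distribution $\mu$, and consider the random family of traces
$$\mathcal H=\big\{\{j\in[m]:\xi_j\in A\}:A\in\mathcal D\big\}.$$
Its dimension is at most $d$. If $\xi_U$ is not covered, then $\chi_U=0$. If it is covered, put
$$\overline U=\{j\in[m]:\xi_j\in K(\xi_U)\}.$$
This is the intersection of the members of $\mathcal H$ that contain $U$. Hence
$$\chi_U=\chi_{U'}\qquad\text{whenever }U\subset U'\subset\overline U. \tag{2.1}$$

For $d<p\le m$ let $Z_p$ be the number of $p$-element sets $I\in\mathcal H$ with $\xi_I\in E_p$. If $\xi_I\in E_p$ and the other $m-p$ variables avoid $A(\xi_I)$, then $I$ is counted in $Z_p$. Therefore
$$\mathsf EZ_p\ge\binom mp\mu_p(E_p)(1-\rho)^{m-p}. \tag{2.2}$$

We shall use (2.2) twice. The first time the sample is so small that a given member of $\mathcal D$ rarely meets it. The point of the following lemma is that exceptional traces can occur only to the extent that sets $\overline U$ fail to be traces, and each such failure requires two unlikely events.

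**Lemma 2.2.** *For all $m\ge d+2$,*
$$\mathsf EZ_{d+1}\le\rho^2m(m-1)\sum_{j\le d}\binom{m-2}j.$$

*Proof of Lemma 2.2.* Let $\mathcal C$ be the family of the sets $\overline U$, where $|U|\le d$ and $\xi_U$ is covered. By Lemma 2.1(b) and (2.1), the functions $\chi_C$, $C\in\mathcal C$, span all the functions $\chi_H$. Lemma 2.1(a) gives $|\mathcal H|\le|\mathcal C|$, that is,
$$|\mathcal H\setminus\mathcal C|\le|\mathcal C\setminus\mathcal H|.$$
A set $I$ counted in $Z_{d+1}$ is not in $\mathcal C$. Indeed, if $I=\overline U$ with $|U|\le d$, then every $d$-element set between $U$ and $I$ would show that $\xi_I$ is regular. Consequently
$$Z_{d+1}\le\#\{U:|U|\le d,\ \xi_U\text{ is covered},\ \overline U\notin\mathcal H\}. \tag{2.3}$$

Fix $U$ with $|U|=j$, and suppose that it is counted on the right of (2.3). The trace of every member of $\mathcal D$ containing $\xi_U$ is then strictly larger than $\overline U$. So there is an index $a\notin U$ with
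$$\xi_a\in A(\xi_U)\setminus K(\xi_U).$$
Since $\xi_a$ is not forced by $\xi_U$, some member of $\mathcal D$ contains $\xi_U$ and omits $\xi_a$. Let $A'(\xi_U,\xi_a)$ be the first such member. Its trace is also strictly larger than $\overline U$, so there is an index $b\notin U\cup\{a\}$ with
$$\xi_b\in A'(\xi_U,\xi_a).$$

For fixed $a$ and $b$, successive conditioning shows that these two relations hold together with probability at most $\rho^2$. Thus (2.3) yields
$$\mathsf EZ_{d+1}\le\rho^2\sum_{j\le d}\binom mj(m-j)(m-j-1)=\rho^2m(m-1)\sum_{j\le d}\binom{m-2}j.$$
Lemma 2.2 is proved.

The second time we use (2.2), the sample will have about $(p-d)/\rho$ points. The next lemma reduces exceptional sequences of any length to those of length $d+1$.

**Lemma 2.3.** *For all $m\ge p>d$,*
$$\mathsf EZ_p\le\sum_{j<d}\binom mj+(d+1)\binom m{d+1}\mu_{d+1}(E_{d+1}).$$

*Proof of Lemma 2.3.* Let $I$ be counted in $Z_p$, and choose a minimal $T\subset I$ with $I\subset\overline T$. Since $\xi_I$ is exceptional, $|T|\ge d+1$.

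No $t\in T$ satisfies $\xi_t\in K(\xi_{T\setminus\{t\}})$. Otherwise $K(\xi_{T\setminus\{t\}})=K(\xi_T)$, contrary to the minimality of $T$. By the monotonicity of $K$, we also have $\xi_t\notin K(\xi_{J\setminus\{t\}})$ whenever $t\in J\subset T$. Hence $\xi_J\in E_{d+1}$ for every $(d+1)$-element subset $J$ of $T$.

By (2.1) we have $\chi_I=\chi_T$. Lemma 2.1(b) now shows that $\chi_I$ is a linear combination of functions $\chi_U$ of two kinds:

- those with $|U|<d$;
- those with $|U|=d$ and $U\subset J$ for some $J$ with $|J|=d+1$ and $\xi_J\in E_{d+1}$.

This list of functions does not depend on $I$, and the $\chi_I$ are linearly independent. Therefore
$$Z_p\le\sum_{j<d}\binom mj+(d+1)\,\#\{J:|J|=d+1,\ \xi_J\in E_{d+1}\}.$$
Taking expectations proves Lemma 2.3.

*Proof of Theorem 1B.* First take $m=3d+1$. For $1\le j\le d$ we have
$$\binom{m-2}{j-1}\Big/\binom{m-2}j=\frac j{3d-j}\le\frac12.$$
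So Lemma 2.2 gives
$$\mathsf EZ_{d+1}\le2\rho^2m(m-1)\binom{m-2}d=4d(d+1)\rho^2\binom m{d+1}.$$
Comparison with (2.2) proves (1.4).

Now let $\rho\le\frac1{10d}$. Then $(1-\rho)^{2d}\ge\frac45$, and (1.4) implies $\mu_{d+1}(E_{d+1})\le10d^2\rho^2$. Put
$$r=p-d,\qquad l=\lfloor r/\rho\rfloor,\qquad m=l+d.$$
For $1\le j\le d$ the ratio $\binom m{j-1}/\binom mj$ is at most $\frac d{l+1}\le d\rho\le\frac1{10}$. Also $(d+1)\binom m{d+1}=l\binom md$. Lemma 2.3 therefore gives
$$\mathsf EZ_p\le\Big(\frac{10}9d\rho+10d^2r\rho\Big)\binom md\le12d^2r\rho\binom md.$$
Combining this with (2.2) and the identity $\binom mp\binom pd=\binom md\binom lr$, we obtain
$$\mu_p(E_p)\le\frac{12d^2r\rho}{\beta}\binom pd\rho^r,\qquad\text{where }\beta=\binom lr\rho^r(1-\rho)^{l-r}. \tag{2.4}$$

Since $r<(l+1)\rho<r+1$, the number $\beta$ is the largest atom of the binomial distribution with parameters $l$ and $\rho$. The variance of this distribution is at most $r$. By Chebyshev's inequality it gives mass at least $\frac34$ to an interval of length $4\sqrt r$, and such an interval contains at most $5\sqrt r$ integers. Thus $\beta\ge\frac3{20\sqrt r}$, and (2.4) implies (1.5). Theorem 1B is proved.

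For very large $p$ a direct count of traces, in the manner of [2] and [12], is already accurate enough.

**Lemma 2.4.** *Let $m\ge p$, and let $\eta$ be binomial with parameters $m$ and $\rho$. Then*
$$\mu_p(B_p)\,P(\eta\ge p)\le\rho^p\sum_{j\le d}\binom mj.$$

*Proof of Lemma 2.4.* Fix a $p$-element set $I\subset[m]$ with largest element $s$. With probability at least $\mu_p(B_p)(1-\rho)^{s-p}$, the sequence $\xi_I$ is covered and no $\xi_j$ with $j<s$, $j\notin I$, lies in $A(\xi_I)$. In this case $I$ consists of the $p$ smallest elements of a member of $\mathcal H$. Different sets $I$ come from different members, so
$$\mathsf E|\mathcal H|\ge\mu_p(B_p)\sum_{s=p}^m\binom{s-1}{p-1}(1-\rho)^{s-p}=\mu_p(B_p)\,\rho^{-p}P(\eta\ge p).$$
The last statement of Lemma 2.1 completes the proof of Lemma 2.4.

*Proof of Theorem 1A.* The lower bound in (1.2) was proved in the introduction. The upper bound follows from (1.3) and (1.5).

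Assume now that $d^5\rho\le10^{-6}$, and put $\varepsilon=(d^5\rho)^{2/11}\le\frac1{10}$. If $p\le d^2\varepsilon^{-3}$, then the error term in (1.2) is at most $80d^5\rho\,\varepsilon^{-9/2}=80\varepsilon$.

If $p>d^2\varepsilon^{-3}$, put $\theta=\varepsilon/d$ and apply Lemma 2.4 with $m=\lceil(1+\theta)p/\rho\rceil$. Here $d/p\le\theta$ and $(1+\theta)p\le m\rho\le(1+2\theta)p$. Chebyshev's inequality gives
$$P(\eta<p)\le\frac{m\rho}{(m\rho-p)^2}\le\frac{1+\theta}{\theta^2p}\le2\varepsilon.$$
Furthermore,
$$\sum_{j\le d}\binom mj\le\frac{m^d}{d!\,(1-\theta)},\qquad\binom pd\ge\frac{p^d(1-\theta)^d}{d!}.$$
Hence
$$\frac{\mu_p(B_p)}{\binom pd\rho^{p-d}}\le\frac{(1+2\theta)^d}{(1-\theta)^{d+1}(1-2\varepsilon)}\le(1-2\varepsilon)^{-3}\le1+15\varepsilon.$$
Theorem 1A is proved.

## 3. The proof of Theorem 1.

The upper bound follows from the next lemma. The use of elementary symmetric polynomials in its proof is borrowed from Schmidt, Siegel and Srinivasan [14].

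**Lemma 3.1.** *For all integers $1\le d<u\le n$ and all $\rho>0$,*
$$V(n,u,d,\rho)\le\binom nuM(u,d,\rho).$$

*Proof of Lemma 3.1.* Let $e_u(a)=\sum_{|I|=u}\prod_{i\in I}a_i$. We claim that $e_u(a)\ge1$ if $a\in[0,1]^n$ and $\sum a_i\ge u$.

By monotonicity we may assume that $\sum a_i=u$. If two coordinates lie in $(0,1)$, move them apart, keeping their sum fixed, until one of them reaches $0$ or $1$. Their product decreases, so $e_u$ does not increase. Since $u$ is an integer, finitely many such steps lead to a vector with $u$ ones and $n-u$ zeros, where $e_u=1$. This proves the claim.

By the claim and the compactness of $[0,1]^n$, the relation $\sup_fS_n(f)\ge u$ implies $\sup_fe_u(f(\xi_1),\dots,f(\xi_n))\ge1$. Thus
$$P\Big(\sup_fS_n(f)\ge u\Big)\le\binom nu\,\mathsf E\sup_f\prod_{j=1}^uf(\xi_j).$$

Let $t_1,\dots,t_u$ be uniform on $(0,1]$, independent of each other and of the $\xi_j$. Given the $\xi_j$, the product $\prod_{j\le u}f(\xi_j)$ is the probability that all the points $(\xi_j,t_j)$ lie in the subgraph of $f$. So the last expectation is at most the probability that these points lie in a common subgraph. The subgraphs have measure at most $\rho$ and form a class of dimension at most $d$. Lemma 3.1 is proved.

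For the lower bound we need a class in which different $d$-tuples of sample points force almost disjoint sets.

Let $w=\lceil\rho^{-1/2}\rceil$, and choose a prime $q$ with $2w\le q\le4w$. Take disjoint subsets $\Gamma$ and $\Lambda$ of the field $\mathbb F_q$ with $w$ elements each. The space $X$ consists of two kinds of points.

- The *light* points are the elements of $\Gamma\times[N]$. The first coordinate of a light point $x$ is its colour $c(x)$.
- The *heavy* points are the elements of $\Lambda\times\mathbb F_q$. The first coordinate of a heavy point is its abscissa.

For every sequence $x=(x_1,\dots,x_d)$ of light points, repetitions allowed, put
$$h_x(z)=\prod_{i=1}^d\big(z-c(x_i)\big),\qquad A_x=\{x_1,\dots,x_d\}\cup\{(z,h_x(z)):z\in\Lambda\}.$$

**Lemma 3.2.** *The class of the sets $A_x$ has dimension at most $d$.*

*Proof of Lemma 3.2.* Suppose that a set $W$ with $i$ light and $j$ heavy points is shattered, where $i+j=d+1$. Clearly $i\le d$, so $j\ge1$. Choose $A_x\supset W$, and choose $A_{x'}$ containing all of $W$ except one heavy point. The heavy points of $W$ lie on the graph of $h_x$, so their abscissas are distinct.

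We can write $h_x=gh$ and $h_{x'}=gh'$. Here $g$ is the product of the factors belonging to the light points of $W$, and $h,h'$ are monic of degree $d-i=j-1$. The polynomial $g$ has no zero in $\Lambda$, so $h$ and $h'$ agree at $j-1$ points. Hence $h=h'$, and $A_x$ and $A_{x'}$ have the same heavy points. This contradiction proves Lemma 3.2.

*Proof of Theorem 1.* The conditions imply $d\rho\le(n-1)n^{-4}<\frac1{10}$. So the upper bound in (1.1) follows from Lemma 3.1 and (1.2).

For the lower bound we may assume that $n^2\sqrt\rho\le\frac1{10}$. Fix $0<\sigma<\rho$ and give each heavy point the mass $\sigma/w$. The total mass of the heavy points is $y=q\sigma\le8\sqrt\rho<1$. Distribute the remaining mass uniformly on the light points. If $N$ is large, then $\mu(A_x)\le\rho$ for all $x$. Let $\mathcal F$ consist of the indicators of the sets $A_x$.

Put $r=u-d$. For disjoint sets $T,R\subset[n]$ with $|T|=d$ and $|R|=r$, let $G(T,R)$ be the event that

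- all $\xi_j$ with $j\notin R$ are light, and
- the $\xi_j$ with $j\in R$ are heavy points of $A_{\xi_T}$ with distinct abscissas.

On this event $\sup_fS_n(f)\ge u$. There are $\binom nu\binom ud$ such events, and each satisfies
$$P(G(T,R))=(1-y)^{n-r}\sigma^r\prod_{i<r}\Big(1-\frac iw\Big)\ge\sigma^r\Big(1-ny-\frac{n^2}{2w}\Big)\ge\sigma^r\big(1-5n^2\sqrt\rho\big). \tag{3.1}$$
Events with different sets $R$ are disjoint.

Fix $R$, and take two different $d$-element sets $T,T'$ disjoint from it. Put $j=|T'\setminus T|$ and $k=\min(j,r)$. I claim that
$$P\big(G(T',R)\mid G(T,R)\big)\le k!\,w^{-k}. \tag{3.2}$$

Given $G(T,R)$, the colours of the light sample points are independent and uniform on $\Gamma$, and they are independent of the $r$ abscissas. Indeed, the conditional probability of the second requirement in $G(T,R)$ does not depend on the colours.

Choose $J\subset T'\setminus T$ with $|J|=k$, and condition also on the abscissas and on all colours except those indexed by $J$. The event $G(T',R)$ requires that $h_{\xi_{T'}}=h_{\xi_T}$ at the $r$ abscissas. No linear factor vanishes on $\Lambda$, so this prescribes the values of the monic polynomial $\prod_{i\in J}(z-c(\xi_i))$ at $r\ge k$ distinct points. This polynomial has degree $k$, hence it is determined. At most $k!$ of the $w^k$ colour sequences remain possible, which proves (3.2).

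For given $T$ and $j\le r$ there are at most $d^jn^j/j!$ choices of $T'$. Values $j>r$ occur only if $u<2d$, and they account for at most $n^d$ sets $T'$. Therefore
$$\sum_{T'\ne T}P\big(G(T',R)\mid G(T,R)\big)\le\sum_{j\ge1}\Big(\frac{dn}w\Big)^j+\delta\le2n^2\sqrt\rho+\delta. \tag{3.3}$$
Here we used $n^dr!\,w^{-r}\le n^u\rho^{r/2}$.

Now sum, over all pairs $(T,R)$, the probability that $G(T,R)$ is the only one of our events to occur. By (3.1) and (3.3),
$$P\Big(\sup_fS_n(f)\ge u\Big)\ge\binom nu\binom ud\sigma^r\big(1-7n^2\sqrt\rho-\delta\big).$$
Letting $\sigma\uparrow\rho$ gives the lower bound in (1.1). Theorem 1 is proved.

*Remark.* The upper bound needs no relation between $n$ and $\rho$. If $d^5\rho\le10^{-6}$, then Lemma 3.1 and Theorem 1A give, for all $d<u\le n$,
$$V(n,u,d,\rho)\le\big(1+80(d^5\rho)^{2/11}\big)\binom nu\binom ud\rho^{u-d}.$$

## 4. Some consequences and remarks.

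The case $p=d+1$ gives the following form of Matoušek's theorem.

**Corollary 4.1.** *Let $C_1,\dots,C_N$, $N>d\ge1$, be subsets of a set $\Omega$ such that no $d+1$ of them divide $\Omega$ into $2^{d+1}$ nonempty parts. Suppose that at least $\alpha\binom N{d+1}$ of their $(d+1)$-tuples have a common point, where $\alpha>0$. Then some point belongs to at least*
$$(1-4\alpha)\,\frac{\alpha}{d+1}\,N$$
*of the sets.*

*Proof of Corollary 4.1.* Let $\mu$ be uniform on $[N]$, and let $\mathcal D$ consist of the sets $\{i:\omega\in C_i\}$, $\omega\in\Omega$. This class has dimension at most $d$. Let $\rho$ be the largest measure of its members. We may assume that $\alpha<\frac14$ and $\rho<\alpha/(d+1)$.

The set of values of $d+1$ independent uniform indices can be extended to a uniformly distributed $(d+1)$-element set. Hence $\mu_{d+1}(B_{d+1})\ge\alpha$. By (1.3) and (1.4),
$$\alpha\le(d+1)\rho\,\frac{1+2d\rho}{1-2d\rho}\le(d+1)\rho\,\frac{1+2\alpha}{1-2\alpha}\le\frac{(d+1)\rho}{1-4\alpha}.$$
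Corollary 4.1 is proved.

The second example of the introduction, with its points replaced by suitable numbers of copies, shows that the constant $\frac1{d+1}$ is optimal. For convex sets in $\mathbb R^d$ the optimal fraction is $1-(1-\alpha)^{1/(d+1)}$, by the theorem of Kalai [8] and Eckhoff [3]. So the two problems have the same answer to first order in $\alpha$.

The next consequence concerns shadows. For $p=k$ it is the asymptotic form of the theorem of Frankl and Pach [5].

**Corollary 4.2.** *Fix $1\le d<p$, and let $p\le k\le\frac N{10d}$. Among families of $k$-element subsets of $[N]$ of dimension at most $d$, the largest possible number of $p$-element sets contained in some member is*
$$\Big(1+O\Big(\frac kN\Big)\Big)\binom{k-d}{p-d}\binom Nd.$$
*The implied constant depends only on $p$.*

*Proof of Corollary 4.2.* At most $\binom Nd\binom{k-d}{p-d}$ of the covered $p$-element sets are regular. By (1.5) with $\rho=k/N$, the number of exceptional ones is $O(k^{p-d+1}N^{d-1})$. Since $\binom{k-d}{p-d}\ge(k/p)^{p-d}$ and $\binom Nd\ge(N/d)^d$, the upper bound follows.

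The family of all $k$-element sets containing a fixed $(k-d)$-element set has dimension at most $d$. It covers at least $\binom{N-k+d}d\binom{k-d}{p-d}$ sets of size $p$, which gives the lower bound. Corollary 4.2 is proved.

Exceptional sequences do occur. Let $Y=\mathbb Z_3$ consist of three heavy points of mass $\sigma/2$ each, where $\sigma<\rho$. Add $3N$ light points of equal mass, $N$ of each colour $c\in\mathbb Z_3$. For every set $T$ of exactly $d$ light points, take the set
$$T\cup\Big(Y\setminus\Big\{\sum_{x\in T}c(x)\Big\}\Big).$$
No member avoids two heavy points, and $d$ light points lie in only one member. Hence the dimension is at most $d$.

For large $N$, consider a sequence made of $d-1$ distinct light points and of heavy points taking exactly two values. It is covered, and none of its $d+1$ values is forced by the others, so it is exceptional. Let $N\to\infty$ and $\sigma\uparrow\rho$. We see that the power $\rho^{p-d+1}$ in (1.5) is optimal for every $p$. For $p=d+1$ the exceptional set has limiting measure at least $\frac34d(d+1)\rho^2(1-\frac32\rho)^{d-1}$. So (1.4) is sharp up to an absolute constant when $d\rho\le\frac1{10}$.

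Counting the covered sequences with one or two heavy terms in the same example gives
$$M(d+1,d,\rho)\ge(d+1)\rho\Big(1-\frac32\rho\Big)^d+\binom{d+1}2\frac94\rho^2\Big(1-\frac32\rho\Big)^{d-1}.$$
For fixed $d$ the right-hand side is $(d+1)\rho-\frac38d(d+1)\rho^2+O(\rho^3)$. For small $\rho$ this exceeds
$$1-(1-\rho)^{d+1}=(d+1)\rho-\tfrac12d(d+1)\rho^2+O(\rho^3).$$
Thus the exact bound of Kalai and Eckhoff fails for Vapnik–Červonenkis classes of every dimension $d\ge1$, although its first-order term is correct.

I do not know whether the error term in the upper bound of (1.2) can be omitted altogether, that is, whether $M(p,d,\rho)\le\binom pd\rho^{p-d}$ holds for all $\rho$.

## References.

[1] A. Chernikov, Proper sample compression schemes for VC classes. arXiv:2611.40502 (2026)

[2] K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387–421 (1989)

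[3] J. Eckhoff, An upper-bound theorem for families of convex sets. Geom. Dedicata 19, 217–227 (1985)

[4] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension. Machine Learning 21, 269–304 (1995)

[5] P. Frankl, J. Pach, On disjointly representable sets. Combinatorica 4, 39–45 (1984)

[6] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 217–232 (1995)

[7] D. Helmbold, R. Sloan, M. Warmuth, Learning nested differences of intersection-closed concept classes. Machine Learning 5, 165–196 (1990)

[8] G. Kalai, Intersection patterns of convex sets. Israel J. Math. 48, 161–174 (1984)

[9] J.-S. Leboeuf, F. LeBlanc, M. Marchand, Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062 (2021)

[10] N. Littlestone, M. Warmuth, Relating data compression and learnability. Manuscript (1986)

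[11] P. Major, Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv preprint (July 2014)

[12] J. Matoušek, Bounded VC-dimension implies a fractional Helly theorem. Discrete Comput. Geom. 31, 251–255 (2004)

[13] F. Portier, A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719 (2026)

[14] J. P. Schmidt, A. Siegel, A. Srinivasan, Chernoff–Hoeffding bounds for applications with limited independence. SIAM J. Discrete Math. 8, 223–250 (1995)

[15] M. Talagrand, Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22, 28–76 (1994)

[16] X. Zhao, G. Ge, Katona's shadow equality persists under bounded VC-dimension. arXiv:2611.24505 (2026)
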